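# Promises on Many Clocks: The value of a reputation with followers who forget slowly

Claude

*Autonomous unpublished manuscript*

## Abstract

Hebbar and Langbort study a Stackelberg leader whose followers respond smoothly to a weighted average of her past commitments. They show that she can learn to match the best fixed commitment when the followers are sufficiently forgetful. We ask how much she can actually earn. Consider any non-increasing weights that meet their forgetfulness condition and have infinite sum, such as hyperbolic weights. We prove that the optimal long-run payoff does not depend on the weights. It is the value of a problem in which the leader plays the endpoint of a martingale and the followers respond to its time average. No other non-increasing weights obey this formula in every game, and our rate of convergence is sharp. With $N$ leader actions, the value is at most $N$ times that of a fixed commitment, and this factor is tight. For fixed $N$, a polynomial-time algorithm attains the value against an adversarial sequence of follower types.

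## 1 Introduction

In a repeated Stackelberg game, a leader (she) commits to a mixed strategy in each round, and a follower (he) of unknown type responds. Hebbar and Langbort [1] give the followers memory. They treat each commitment as a promise and let the follower respond to the leader's *reputation*, a weighted average of her promises so far. Their algorithm competes with the best promise that could have been repeated in every round.

Memory also gives the leader an option that a fixed promise does not use. She is paid for her current action, while the follower's choice is determined by her reputation. Think of a politician who alternates between two positions, holding each just long enough to tilt her record slightly. Voters lean toward her current position and still regard her as a moderate. She honors every promise, and no fixed promise produces the same outcome. This raises a question:

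**Q:** When followers are forgetful enough for the leader to learn, how much can she earn from them?

We answer it for every non-increasing memory that is forgetful in the sense of [1] and has infinite total weight. The main example gives weight $1/(1+\kappa s)$ to a promise made $s$ rounds ago. The answer is

$$\sup_{m}\ \mathbb E\Big[m_1^\intercal U\,y\Big(\int_0^1 m_u\,du\Big)\Big].$$

Here $U$ is the leader's payoff matrix, $y$ is the followers' average response, and $(m_u)_{0\le u\le1}$ ranges over martingales of mixed strategies. The parameter $u$ indexes time scales, from slowest to fastest.

### 1.1 Road-map and Contributions

Section 2 collects tools and Section 3 describes the model. Section 4 presents the results.

- Theorem 3, our main result, establishes the formula with an explicit error that has no dependence on dimension beyond the Lipschitz constant.
- Theorem 4 shows that this error has the right order and identifies exactly the memories for which the formula holds.
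- Theorem 5 compares the optimum with a fixed promise and shows that no bounded number of time scales suffices.
- Theorems 6 and 7 give learning algorithms for this larger benchmark.

Complete proofs are in the appendices.

### 1.2 Related Work

**Strategizing against Learners.** Deng, Schneider and Sivan [3] express the optimal payoff against a mean-based learner, who never forgets, as a deterministic control problem. They leave its computation open; see [4, 5] for later complexity results. Schneider and Vodrahalli [6] show that mean-based learners with a sliding window suffer linear regret. The algorithms of [7, 8] achieve low swap regret by mixing responses computed at many time scales. Our followers mix the time scales *before* responding, and this is the source of the leader's gain. We know of no earlier characterization of the optimum for the memories studied here.

**Online Learning with Memory.** The guarantees in [1, 2, 9, 10] are relative to a fixed decision. Dynamic regret bounds such as [11] grow with the comparator's path length, which can be linear in our setting. Our benchmark is an empirical Bayes envelope in the spirit of [12]. To attain it we use the lazy leader of Kalai and Vempala [13]. Learning over cycles with rare switches also appears in [14].

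**Averages and Martingales.** Jones, Kaufman, Rosenblatt and Wierdl [15] showed that ergodic averages are close to dyadic martingales. Lemma 9 is an estimate of this kind, proved directly. Realizing a martingale by nested oscillations is familiar from the theory of laminates [16]. Theorem 5(1) adapts an argument that time averages of a martingale increase in convex order [17, 18]. Theorem 7 uses concavification [19].

## 2 Preliminaries on online learning and martingales

Write $[n]=\{1,\dots,n\}$, let $\Delta_N$ be the probability simplex in $\mathbb R^N$, and let $e_i$ denote a basis vector.

Let $\mathcal C$ be a set of decisions with payoff vectors $v(C)\in[0,1]^K$. Let $\mathbb O(\Gamma)$ be a measurable choice of maximizer of $\langle v(C),\Gamma\rangle$. Fix basis vectors $g^1,\dots,g^H\in\mathbb R^K$ and put $G^t=\sum_{\tau\le t}g^\tau$.

**Proposition 1** (Kalai and Vempala [13]). *Draw $\sigma$ uniformly from $[0,1/\nu)^K$. Let $\Gamma^t$ be the unique point of $\sigma+\nu^{-1}\mathbb Z^K$ in $G^{t-1}+[0,1/\nu)^K$. Then $\Gamma^{t-s},\dots,\Gamma^t$ coincide with probability at least $1-\nu s$, and*

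$$\sum_{t=1}^H\mathbb E\langle v(\mathbb O(\Gamma^t)),g^t\rangle\ge\max_C\langle v(C),G^H\rangle-\frac K{2\nu}-\nu H.$$

An $r$-step **campaign** is a martingale $m_0,\dots,m_r$ in $\Delta_N$, together with deterministic weights $\lambda_0,\dots,\lambda_r\ge0$ that sum to one. The martingale takes finitely many values and $m_0$ is constant. Its *average* is $\bar m=\sum_i\lambda_im_i$.

Put $d_i=m_i-m_{i-1}$ and $\Lambda_i=\lambda_i+\dots+\lambda_r$. The increments are orthogonal in $L^2$, and

$$\bar m=m_0+\sum_{i=1}^r\Lambda_id_i,\qquad \sum_{i=1}^r\mathbb E\|d_i\|_2^2\le1.\tag{1}$$

## 3 Problem Setup

### 3.1 Single-shot Stackelberg game

The leader has payoff matrix $U\in[0,1]^{N\times M}$, with $N\ge2$. A follower of type $k\in[K]$ has payoff matrix $V^k$ and responds to $z\in\Delta_N$ with

$$y^k(z)\in\arg\max_{y\in\Delta_M}\ z^\intercal V^ky+h(y)/\eta .$$

When $h$ is the entropy, this is the quantal response (QR), $y^k_j(z)\propto\exp(\eta\langle V^k_j,z\rangle)$.

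Define the *payoff fields* $f_k(z)=Uy^k(z)\in[0,1]^N$ and $f_\mu=\sum_k\mu_kf_k$. Our only assumption on responses is

$$\|f_k(z)-f_k(z')\|_\infty\le L\|z-z'\|_\infty .\tag{2}$$

By [1, Claim 3], QR followers satisfy (2) with $L=2\eta\max_k\|V^k\|_1$, where the norm is the induced one.

### 3.2 Followers with memory

Fix weights $a_0\ge a_1\ge\dots\ge0$ with $a_0>0$. A **plan** is a sequence $X=(x^1,\dots,x^H)$ in $\Delta_N$. It creates the reputations

$$z^t=\frac1{b_t}\sum_{s<t}a_sx^{t-s},\qquad b_t=\sum_{s<t}a_s .$$

An oblivious adversary chooses the types, encoded as basis vectors $g^t$. In round $t$ the leader plays $x^t$, earns $\langle x^t,f_{g^t}(z^t)\rangle$, and then observes $g^t$. She knows the game, the weights and $H$.

Define

$$\theta_t=\frac1{b_t}\sum_{s<t}sa_s,\qquad \Theta_H=\sum_{t\le H}\theta_t,\qquad \delta_H=\max_{s<H}\frac{(s+1)a_s}{b_H}.$$

The regret bound of [1] has order $\sqrt{H+\Theta_H}$, so its forgetfulness condition is $\Theta_H=o(H^2)$. The quantity $\delta_H$ measures the largest share of memory given to one time scale. We call the memory **slowly fading** if $\delta_H\to0$.

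**Claim 2.** *The memory is slowly fading if and only if $\Theta_H=o(H^2)$ and $\sum_sa_s=\infty$. For every memory,*

$$\delta_H\ge 1/H,\qquad \theta_H\le\delta_HH,\qquad \Theta_H\le\delta_HH^2,\qquad \theta_H^2\le2\Theta_H .$$

For example, $a_s=1/(1+\kappa s)$ with $\kappa>0$ gives $\delta_H\le\max(1,\kappa)/\ln(1+\kappa H)$.

It is convenient to wrap plans around a circle. Put $p_s=a_s/b_H$ for $s<H$ and $p_s=0$ otherwise. Extend $X$ with period $H$ and set $\hat z^t=\sum_sp_sx^{t-s}$. For $t\in[H]$, this is a mixture that gives weight $b_t/b_H$ to $z^t$. Hence

$$\|\hat z^t-z^t\|_\infty\le1-\frac{b_t}{b_H},\qquad \sum_{t=1}^H\Big(1-\frac{b_t}{b_H}\Big)=\theta_H\le\delta_HH.\tag{3}$$

### 3.3 Benchmarks

For $\mu\in\Delta_K$, the best fixed promise and the best plan earn, per round,

$$S(\mu)=\max_x\langle x,f_\mu(x)\rangle,\qquad \mathrm{OPT}_H(\mu)=\max_X\frac1H\sum_t\langle x^t,f_\mu(z^t)\rangle .$$

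If types are i.i.d. with law $\mu$, then $g^t$ is independent of $x^1,\dots,x^t$. So even an adaptive, randomized leader earns at most $\mathrm{OPT}_H(\mu)$ in expectation.

**P1:** *Determine the limit of $\mathrm{OPT}_H(\mu)$.*

For adversarial types, define

$$Regret_P(H)=H\cdot\mathrm{OPT}_H(G^H/H)-\sum_t\langle x^t,f_{g^t}(z^t)\rangle .$$

The regret in [1] has $S$ in place of $\mathrm{OPT}_H$, so it is never larger than $Regret_P$.

**P2:** *Design an algorithm with $\mathbb E[Regret_P(H)]\le o(H)$.*

## 4 Main Results

### 4.1 The value of a slowly fading reputation

The *value* of a campaign is $\mathbb E\langle m_r,f_\mu(\bar m)\rangle$. Let $W(\mu)$ be the supremum of this value over all campaigns. The memory weights do not appear in this definition.

**Theorem 3.** *For every game satisfying (2), all non-increasing weights, and every $H$ and $\mu$,*

$$W(\mu)-6L\delta_H\le\mathrm{OPT}_H(\mu)\le W(\mu)+9L\delta_H .$$

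*In particular, $\mathrm{OPT}_H\to W$ for every slowly fading memory.*

**Proof Sketch:** Given a plan, pick a random round and average the plan over nested random dyadic blocks that contain it. From longest to shortest, these averages form a martingale ending at the current promise. A Fourier calculation shows that the reputation is within $O(\delta_H)$ of a fixed weighted average of this martingale.

Conversely, given a campaign, run each step on its own clock. Redraw step $i$ every $n_i$ rounds, where the latest $n_i$ rounds carry a share of about $\Lambda_i$ of the memory. Older draws nearly cancel, leaving a reputation close to $\bar m$. Appendix B gives the full proof. $\square$

The theorem also gives information about nearby power laws. For $a_s=(s+1)^{-\alpha}$ with $\alpha>0$, we have $\limsup_H\delta_H\le|\alpha-1|$.

**Theorem 4 (Sharpness).**

1. *There is a $3\times3$ game satisfying (2) in which, for all non-increasing weights and all $H\ge2$,*
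$$\mathrm{OPT}_H-W\ge\frac{a_1}{384\,a_0}\,\delta_H .$$
2. *For non-increasing weights, $\mathrm{OPT}_H\to W$ in every QR game if and only if the memory is slowly fading.*

### 4.2 Comparison with a fixed promise

Constant campaigns show that $W\ge S$. Fix $\mu$ and write $f=f_\mu$.

**Theorem 5.**

1. *If $\langle z-z',f(z)-f(z')\rangle\le0$ for all $z,z'$, then $W=S$. This covers zero-sum games.*
2. *Let $f$ be differentiable and let $x^*$ attain $S$. If some $v$ satisfies $x^*\pm v\in\Delta_N$ and $\langle v,Df(x^*)v\rangle>0$, then $W>S$.*
3. *We always have $W\le NS$. There are QR games with $K=1$ and $M=2N$ in which $(S,W)$ is arbitrarily close to $(1/N,1)$.*
4. *For $N=2^n$ there is a QR game with $W\ge3/4$ in which every $r$-step campaign has value at most $3(r+1)/(n+1)$.*

By part 3, a leader with no regret in the sense of [1] may collect only about $1/N$ of what is available. By part 4, she may need $\Omega(\log N)$ steps in a campaign to collect even a constant fraction.

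Parts 1 and 2 settle the one-type $2\times2$ QR games whose best fixed promise is fully mixed. With $v=(1,-1)^\intercal$,

$$\langle v,Df(z)v\rangle=\eta\,y_1(z)y_2(z)\,(v^\intercal Uv)(v^\intercal Vv).$$

So in these games $W>S$ exactly when $(v^\intercal Uv)(v^\intercal Vv)>0$.

### 4.3 Learning the best plan

Give each plan the payoff vector with entries $w_k(X)=\frac1H\sum_t\langle x^t,f_k(\hat z^t)\rangle$. The following algorithm takes a set $\mathcal C$ of possibly random plans, labeled by vectors $v(C)$.

**Algorithm 1.**

1. Set $\nu=\sqrt{K/(2(H+L\Theta_H))}$. Draw $\sigma$ as in Proposition 1 and an independent uniform phase $\phi\in[H]$.
2. In round $t$, if $t=1$ or $\Gamma^t\ne\Gamma^{t-1}$, draw a plan $X_t$ from $\mathbb O(\Gamma^t)$. Otherwise keep $X_t=X_{t-1}$.
3. Play entry $t+\phi$ of $X_t$, with indices taken modulo $H$.

**Theorem 6.** *Let $\mathcal C$ be the set of all deterministic plans, with $v=w$. For all non-increasing weights and every type sequence,*

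$$\mathbb E[Regret_P(H)]\le\sqrt{2K(H+L\Theta_H)}+2L\sqrt{2\Theta_H}.$$

**Proof Sketch:** The random phase makes a plan's expected payoff against each type nearly independent of the round. The choice of plan then becomes a linear problem in $K$ dimensions. Switches are rare, so the reputation mostly reflects the current plan. $\square$

The bound has the same order in $H$ and $\Theta_H$ as [1, Theorem 6], with dependence on $K$ replacing dependence on $N$. Its benchmark is one that no leader can exceed in expectation against i.i.d. types.

### 4.4 Computational aspects

The oracle in Theorem 6 optimizes over $NH$ variables. For slowly fading memory, Theorem 3 lets us replace it with a dynamic program.

**Theorem 7.** *For any integer $R\ge1$, a campaign of value at least $W(\mu)-3(1+L)/R$ can be found with $(NR)^{O(N)}$ evaluations of $f_\mu$ and $(NR)^{O(N)}$ linear programs of size $(NR)^{O(N)}$. With at most $H$ such computations, the leader earns, against any type sequence, an expected payoff per round of at least*

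$$W(G^H/H)-\frac{3(1+L)}R-8L\delta_H-\sqrt{2K(1+L)\delta_H}.$$

For fixed $N$ and slowly fading memory, taking $R=H$ solves **P2** in polynomial time.

## 5 Limitations and Future work

For hyperbolic weights the convergence has order $1/\log H$. This is slow, but Theorem 4 shows that it cannot be improved under (2). We do not claim that the regret rate in Theorem 6 is optimal. That theorem covers sliding windows and geometric discounting, but we have no comparable formula for their values.

Some regularity of the weights is necessary. Keep $a_s=1/(s+1)$ only for $s=0$ and odd $s$, and let the leader alternate between two actions. For $N=2$ and $f(z)=\mathbf 1-z$, her average payoff tends to $1$, while $W=1/2$ by Theorem 5(1).

Exact best responses violate (2). Their treatment, and that of partial feedback, is left open.

## A Proofs for Various Results

### A.1 Proof of Proposition 1

Coordinate $k$ of $\Gamma$ changes between rounds $t-s$ and $t$ only if $[G_k^{t-s-1},G_k^{t-1})$ contains a grid point. The probabilities of these events sum to at most $\nu s$.

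Induction on $H$ gives

$$\langle v(\mathbb O(\sigma)),\sigma\rangle+\sum_t\langle v(\mathbb O(G^t+\sigma)),g^t\rangle\ge\max_C\langle v(C),G^H+\sigma\rangle .$$

The first term has expectation at most $K/(2\nu)$, and $\Gamma^{t+1}$ has the law of $G^t+\sigma$. Replacing $\Gamma^{t+1}$ by $\Gamma^t$ costs at most $\nu$ per round. $\square$

### A.2 Proof of Claim 2

We have $\delta_H\ge a_0/b_H\ge1/H$ and $\theta_H=\sum_{s<H}sp_s\le\delta_HH$. Also $\theta_1=0$, and since $b_{t+1}\ge(t+1)a_t$,

$$\theta_{t+1}-\theta_t=\frac{a_t}{b_{t+1}}(t-\theta_t)\in[0,1].$$

Thus $\Theta_H\le H\theta_H\le\delta_HH^2$. Summing $\theta_{t+1}^2-\theta_t^2\le2\theta_{t+1}$ gives $\theta_H^2\le2\Theta_H$.

These bounds show that $\delta_H\to0$ implies $b_H\to\infty$ and $\Theta_H=o(H^2)$.

Conversely, assume these two conditions. From $H\theta_H\le\Theta_{2H}$ we get $\theta_H=o(H)$. Monotonicity gives $\theta_{s+1}\ge a_ss(s+1)/(2b_{s+1})$. So for $1\le s<H$,

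$$(s+1)a_s/b_H\le2\theta_{s+1}/s .$$

The right side is small for all large $s$. For each of the finitely many remaining $s$, the left side tends to zero because $b_H\to\infty$. $\square$

### A.3 Approximating payoff fields

**Lemma 8.** *Every continuous $f:\Delta_N\to[0,1]^N$ is a uniform limit of payoff fields of one-type QR games.*

**Proof:** Let the follower's actions be the points $c$ of a finite Euclidean $\epsilon$-net of $\Delta_N$. Take the columns $U_c=f(c)$ and $V_c=2c-\|c\|_2^2\mathbf 1$. Then $\langle z,V_c\rangle=\|z\|_2^2-\|z-c\|_2^2$. Actions at distance at least $2\epsilon$ from $z$ have total probability at most $Me^{-3\eta\epsilon^2}$. Choose $\epsilon$ small and then $\eta$ large, and use uniform continuity. $\square$

Changing $f$ uniformly by $\epsilon$ changes the value of every plan and every campaign by at most $\epsilon$.

### A.4 Proof of Theorem 5

**Part 1.** By continuity we may assume $\lambda_0>0$. Define

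$$u_i=\sum_{l\le i}\lambda_l,\qquad \bar m_i=\frac1{u_i}\sum_{l\le i}\lambda_lm_l,\qquad Y_i=u_i(m_i-\bar m_i).$$

Direct calculation gives

$$Y_i-Y_{i-1}=u_{i-1}d_i,\qquad \bar m_i-\bar m_{i-1}=\frac{\lambda_i}{u_iu_{i-1}}Y_i .$$

The hypothesis on $f$ and the martingale property now yield

$$\mathbb E\langle Y_i,f(\bar m_i)\rangle\le\mathbb E\langle Y_i,f(\bar m_{i-1})\rangle=\mathbb E\langle Y_{i-1},f(\bar m_{i-1})\rangle .$$

Since $Y_0=0$ and $Y_r=m_r-\bar m$, the campaign's value is at most $\mathbb E\langle\bar m,f(\bar m)\rangle\le S$.

For zero-sum games, add the follower's optimality inequalities at $z$ and $z'$. This gives $(z-z')^\intercal V^k(y^k(z)-y^k(z'))\ge0$, which is the hypothesis when $V^k=-U$.

**Part 2.** Take $m_0=x^*$, $m_1=x^*\pm v$ with equal probabilities, and $\lambda_1=\lambda$. The value is

$$\tfrac12\sum_\pm\langle x^*\pm v,f(x^*\pm\lambda v)\rangle=S+\lambda\langle v,Df(x^*)v\rangle+o(\lambda).$$

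**Part 3.** Payoffs are non-negative, so $z_j[f(z)]_j\le S$ for every coordinate $j$. On the event $m_{r,j}>0$, all the $m_{i,j}$ are positive almost surely. By convexity of $1/x$,

$$\mathbb E\big[m_{r,j}[f(\bar m)]_j\big]\le S\sum_i\lambda_i\,\mathbb E\Big[\frac{m_{r,j}}{m_{i,j}};\,m_{i,j}>0\Big]\le S .$$

Summing over $j$ gives $W\le NS$.

For tightness, give the follower two actions $j$ and $j'$ for each $j\in[N]$, with utilities $z_j$ and $2z_j-1/N-\epsilon$. The leader earns $1$ if both players choose the same unprimed action, and $0$ otherwise.

If $z_j\ge1/N+2\epsilon$, then $y_j\le e^{-\eta\epsilon}y_{j'}$. Hence $S\le1/N+2\epsilon+e^{-\eta\epsilon}$.

Now take $m_0=\mathbf 1/N$, $m_1=e_I$ with $I$ uniform, and $\lambda_1=\epsilon$. At $\bar m$, action $I$ beats every other follower action by at least $\epsilon/N$. Hence $W\ge1-2Ne^{-\eta\epsilon/N}$. Choose $\epsilon$ small and then $\eta$ large.

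**Part 4.** Identify the leader's actions with the leaves of a binary tree of depth $n$. Let $\zeta_i(\ell)$ be the uniform distribution on the leaves below the depth-$i$ ancestor of $\ell$. Put

$$z(\ell)=\frac1{n+1}\sum_{i=0}^n\zeta_i(\ell),\qquad \epsilon=\frac1{2N(n+1)},\qquad [f(z)]_\ell=\Big(1-\frac{\|z-z(\ell)\|_\infty}{\epsilon}\Big)_+ .$$

For a uniform leaf $I$, the campaign $m_i=\zeta_i(I)$ with equal weights has value $1$.

Now consider any $r$-step campaign, and choose $i$ with $\lambda_i\ge1/(r+1)$. Define

$$\mathcal T=\{\ell:\lambda_im_i\le z(\ell)+\epsilon\mathbf 1\text{ coordinatewise}\}.$$

Since $\lambda_im_i\le\bar m$, we have $[f(\bar m)]_\ell=0$ for $\ell\notin\mathcal T$. The set $\mathcal T$ is determined by $m_i$, so the value is at most $\mathbb E[m_r(\mathcal T)]=\mathbb E[m_i(\mathcal T)]$.

Suppose $\mathcal T$ is non-empty, and let its lowest common ancestor have depth $j$. Then $|\mathcal T|\le2^{n-j}$. For each $\ell\in\mathcal T$ there is an $\ell'\in\mathcal T$ whose lowest common ancestor with $\ell$ has depth exactly $j$. (If $\mathcal T$ is a singleton, take $\ell'=\ell$.) Therefore

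$$\lambda_im_{i,\ell}\le z_\ell(\ell')+\epsilon\le\frac{2^{j+1-n}}{n+1}+\epsilon .$$

Summing over $\ell\in\mathcal T$ gives $m_i(\mathcal T)\le\frac52\cdot\frac{r+1}{n+1}$. Finally, apply Lemma 8 with accuracy $1/(2(n+1))$. $\square$

### A.5 Proof of Theorem 4

**Part 1.** Take $V=I$, $h(y)=-\|y\|_2^2/2$ and $\eta=1$, so that $y(z)=z$. With indices modulo $3$, set $U_{ii}=1/2$, $U_{i+1,i}=1$ and $U_{i,i+1}=0$. Then $v^\intercal Uv=\frac12(\sum_iv_i)^2$, so Theorem 5(1) gives $W=S=1/2$.

Let $s^*$ maximize $sa_s$ over $1\le s<H$. Put

$$n=\min(2s^*,\lceil H/2\rceil),\qquad n'=\min(s^*,n),$$

so that $n'\ge\max(s^*,n)/2$. The leader cycles through $e_1,e_2,e_3$ in blocks of length $n$.

Fix a round $t$ at position $\rho\in[n]$ in its block, and put $\tilde a_s=a_s\mathbf 1\{s<t\}$. The $l$-th previous block has weight $\beta_l=\sum_{s=\rho+(l-1)n}^{\rho+ln-1}\tilde a_s$, which is non-increasing in $l$. The payoff in round $t$ exceeds $1/2$ by

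$$\frac{\beta_1-\beta_2+\beta_4-\beta_5+\cdots}{2b_t}\ge\frac1{2b_H}\sum_{s=\rho}^{\rho+n-1}(\tilde a_s-\tilde a_{s+n}).$$

Every summand on the right is non-negative.

Suppose $t>n$ and $\rho\le s\le n'$. Then $\tilde a_s\ge a_{s^*}$. We also have $\tilde a_{s+n}\le a_{s^*}/2$. If $n=2s^*$, this follows from the choice of $s^*$. Otherwise $n=\lceil H/2\rceil$, so $t=n+\rho$ and $\tilde a_{s+n}=0$.

Thus each round with $t>n$ and $\rho\le\lceil n'/2\rceil$ gains at least $n'a_{s^*}/(8b_H)\ge s^*a_{s^*}/(16b_H)$. There are at least $(H-n)/4\ge H/12$ such rounds. Therefore

$$\mathrm{OPT}_H-W\ge\frac{s^*a_{s^*}}{192\,b_H}.$$

Since $\delta_Hb_H\le\max(a_0,2s^*a_{s^*})$ and $a_1\le s^*a_{s^*}$, we have $a_1\delta_Hb_H\le2a_0s^*a_{s^*}$. Part 1 follows.

**Part 2.** Theorem 3 gives sufficiency. For necessity, suppose $\limsup_H\delta_H>0$. If $a_1>0$, part 1 and Lemma 8 give a QR game with $\limsup_H\mathrm{OPT}_H>W$. If $a_1=0$, then $\mathrm{OPT}_H=S$, and Theorem 5(3) gives a QR game with $S<W$. $\square$

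### A.6 Proof of Theorem 6

We prove a slightly more general bound. Suppose every $C\in\mathcal C$ satisfies $\mathbb E_{X\sim C}[w_k(X)]\ge v_k(C)-\epsilon$ for all $k$.

The reputation in round $t$ averages entries of the plans $X_{t-s}$ for $s<t$. Replace each of these plans by $X_t$. By Proposition 1, the expected change in $\ell_\infty$ norm is at most $\nu\theta_t$. As in (3), the resulting average is within $1-b_t/b_H$ of the wrapped reputation $\hat z^{t+\phi}$ of $X_t$.

The phase is uniform and independent of $X_t$. So the expected payoff in round $t$ is at least

$$\mathbb E\langle w(X_t),g^t\rangle-L\nu\theta_t-L(1-b_t/b_H).$$

Sum over $t$, apply Proposition 1 and (3), and substitute $\nu$. The expected total payoff is at least

$$\max_C\langle v(C),G^H\rangle-\sqrt{2K(H+L\Theta_H)}-L\theta_H-\epsilon H.\tag{4}$$

For deterministic plans with $v=w$, we have $\epsilon=0$. By (3), the maximum in (4) is at least $H\cdot\mathrm{OPT}_H(G^H/H)-L\theta_H$. The bound $\theta_H\le\sqrt{2\Theta_H}$ completes the proof. $\square$

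### A.7 Proof of Theorem 7

**Equal weights.** In a given campaign, replace each $\Lambda_i$ by $\max(1,\lceil R\Lambda_i\rceil)/R$. By (1), the value changes by at most $L/R$. Merge steps with equal $\Lambda_i$ and insert zero increments for the missing values. This gives an $R$-step campaign with $\lambda_0=0$ and $\lambda_1=\dots=\lambda_R=1/R$.

**Grid values.** Put $Q=NR(R+1)$, $\mathcal D=\Delta_N\cap Q^{-1}\mathbb Z^N$ and

$$m_i'=(1-1/R)m_i+\mathbf 1/(NR).$$

Any vector with coordinate sum one can be randomly rounded to $Q^{-1}\mathbb Z^N$ without bias, keeping its sum and moving each coordinate by at most $1/Q$. This is because a slice of the unit cube at an integer coordinate sum has integer vertices.

Let $m''_0$ be such a rounding of $m_0'$. For $i\ge1$, let $m''_i$ be a rounding of $m''_{i-1}+m_i'-m'_{i-1}$, using fresh randomness. Then $m''$ is a martingale and

$$\|m_i''-m_i'\|_\infty\le(R+1)/Q=1/(NR).$$

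Hence $m_i''\in\mathcal D$, $\|m_i''-m_i\|_\infty\le2/R$ and $\|m_i''-m_i\|_1\le3/R$. The value changes by at most $(3+2L)/R$. Conditioning on the best realization of $m_0''$ gives a campaign, and the total loss is at most $3(1+L)/R$.

**Optimization.** Backward induction finds the best $\mathcal D$-valued campaign with these equal weights. Set $\Phi_R(m,z)=\langle m,f_\mu(z)\rangle$ and

$$\Phi_{i-1}(m,z)=\max\big\{\mathbb E\,\Phi_i(m',z+m'/R):\ m'\text{ random in }\mathcal D,\ \mathbb Em'=m\big\}.$$

The optimum is $\max_{m\in\mathcal D}\Phi_0(m,0)$. There are $(NR)^{O(N)}$ reachable states, and each needs one linear program with $|\mathcal D|$ variables.

**Learning.** Let $\mathcal C$ consist of these grid campaigns, implemented as random plans by Lemma 10 below. Label them by $v_k=\mathbb E\langle m_R,f_k(\bar m)\rangle$. The dynamic program, applied to $f_\Gamma$, is an exact oracle for these labels. Lemma 10 and (3) allow $\epsilon=7L\delta_H$ in (4). Divide (4) by $H$ and apply Claim 2. $\square$

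## B Proof of Theorem 3

### B.1 Preliminaries for Theorem 3

Write $\delta=\delta_H$, $n=\lceil\log_2H\rceil$ and $F(l)=\sum_{s<l}p_s$. Put $q_0=F(1)$ and $q_j=F(2^j)-F(2^{j-1})$ for $1\le j\le n$. Then

$$p_s\le\frac\delta{s+1},\qquad 0\le q_j\le\delta,\qquad\sum_{j=0}^nq_j=1.\tag{5}$$

The next two lemmas do not involve the game.

**Lemma 9 (From plans to campaigns).** *For every plan there are a campaign and a uniform round $T\in[H]$, on a common probability space, such that $m_r=x^T$ and $\mathbb E\|z^T-\bar m\|_\infty\le9\delta$.*

**Proof:** *Step 1: the martingale.* Extend the plan periodically. Draw $T$ uniformly, and independently draw fair bits $\varepsilon_0,\dots,\varepsilon_{n-1}$. For $0\le j\le n$, set

$$R_j=\sum_{l<j}\varepsilon_l2^l,\qquad A_j=2^{-j}\sum_{l=0}^{2^j-1}x^{T-R_j+l}.$$

The residue $T'=T-R_n$ modulo $H$ is uniform and independent of the bits. The block defining $A_j$ starts at $T'+\sum_{l\ge j}\varepsilon_l2^l$ modulo $H$.

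Reveal $T'$ and then $\varepsilon_{n-1},\dots,\varepsilon_0$. Each bit selects a uniformly random half of the current block, so $A_n,\dots,A_0=x^T$ is a martingale. Give $A_j$ the weight $q_j$, and prepend $\mathbb EA_n$ with weight zero. This is a campaign with $\bar m=\sum_jq_jA_j$.

By (3), it suffices to prove $\mathbb E\|\hat z^T-\bar m\|_2^2\le64\delta^2$.

*Step 2: reduction to one frequency.* Expand $x^t=\sum_\omega c_\omega e^{\mathrm i\omega t}$ over $\omega\in\frac{2\pi}H\mathbb Z\cap(-\pi,\pi]$. Then $\sum_\omega\|c_\omega\|_2^2\le1$. Define

$$\hat p(\omega)=\sum_sp_se^{-\mathrm i\omega s},\qquad D_j=\mathbb Ee^{\mathrm i\omega R_j},\qquad \xi_j=D_je^{-\mathrm i\omega R_j}.$$

Condition on the bits and apply Parseval's identity in $T$. This gives

$$\mathbb E\|\hat z^T-\bar m\|_2^2=\sum_\omega\|c_\omega\|_2^2\ \mathbb E\Big|\hat p(\omega)-\sum_jq_j\xi_j\Big|^2.\tag{6}$$

The term $\omega=0$ vanishes. Fix $\omega\ne0$, and choose $j^*\in\{0,\dots,n\}$ with $\pi/2<2^{j^*}|\omega|\le\pi$.

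*Step 3: a random cutoff.* Let $\psi_j=|D_j|^2=\prod_{l<j}\cos^2(2^{l-1}\omega)$. This sequence is non-increasing with $\psi_0=1$. So there is a random $J\in\{0,\dots,n\}$ with $\mathbb P(J\ge j)=\psi_j$.

We have $\mathbb E\xi_j=\psi_j$. For $j\le l$, the independence of $R_j$ and $R_l-R_j$ gives

$$\mathbb E[\xi_l\overline{\xi_j}]=D_l\overline{D_j}\,\mathbb Ee^{-\mathrm i\omega(R_l-R_j)}=D_l\overline{D_l}=\psi_l .$$

The indicators $\mathbf 1\{J\ge j\}$ have the same means and inner products. Hence

$$\mathbb E\Big|\hat p(\omega)-\sum_jq_j\xi_j\Big|^2=\mathbb E\,|\hat p(\omega)-F(2^J)|^2.\tag{7}$$

*Step 4: the cutoff is close to $j^*$.* Summing a geometric series and using $|\sin(\omega/2)|\ge|\omega|/\pi$ gives

$$\psi_j\le\Big(\frac\pi{2^j|\omega|}\Big)^2\le4^{j^*+1-j}.$$

If $R_j'$ is an independent copy of $R_j$, then

$$1-\psi_j=1-\mathbb E\cos(\omega(R_j-R_j'))\le\omega^2\operatorname{Var}R_j\le\frac{\omega^24^j}{12}\le4^{j-j^*}.$$

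So $\mathbb P(|J-j^*|\ge l)\le2\cdot4^{1-l}$ for $l\ge1$, and

$$\mathbb E(J-j^*)^2\le2\sum_{l\ge1}(2l-1)4^{1-l}=\frac{40}9 .$$

By (5), $|F(2^J)-F(2^{j^*})|\le\delta|J-j^*|$. This difference therefore has $L^2$ norm at most $2.2\,\delta$.

*Step 5: the memory has the same cutoff.* Put $B=2^{j^*}$. By (5),

$$\Big|\sum_{s<B}p_s(e^{-\mathrm i\omega s}-1)\Big|\le|\omega|\sum_{s<B}sp_s\le\pi\delta .$$

Since $p_s$ is non-increasing, summation by parts gives

$$\Big|\sum_{s\ge B}p_se^{-\mathrm i\omega s}\Big|\le\frac{p_B}{|\sin(\omega/2)|}\le\frac{\pi\delta}{B|\omega|}\le2\delta .$$

Thus $|\hat p(\omega)-F(2^{j^*})|\le(\pi+2)\delta$. Together with Step 4, this bounds (7) by $(\pi+4.2)^2\delta^2<64\delta^2$. Substituting into (6) finishes the proof. $\square$

**Lemma 10 (From campaigns to plans).** *For every campaign there are a random plan and random points $\bar m^1,\dots,\bar m^H$ such that each $(x^t,\bar m^t)$ has the law of $(m_r,\bar m)$, and*

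$$\frac1H\sum_t\mathbb E\|z^t-\bar m^t\|_\infty\le6\delta .$$

**Proof:** *Step 1: the plan.* For $i\in[r]$, let $n_i$ be the least power of two with $F(n_i)\ge\Lambda_i$. Then $2H>n_1\ge\dots\ge n_r\ge1$, and (5) gives $|F(n_i)-\Lambda_i|\le\delta$.

Divide the rounds into consecutive *level-$i$ blocks* of length $n_i$. These partitions are nested. At the start of each level-$i$ block, redraw $m_i$ from its conditional law given the current $m_0,\dots,m_{i-1}$, using fresh randomness. When several levels restart together, redraw them in increasing order of $i$.

Let $x^t$ and $\bar m^t$ be the values of $m_r$ and $\bar m$ in round $t$. In every round, $(m_0,\dots,m_r)$ has the law of the campaign.

Each level-$i$ block carries one copy of $d_i$, which has mean zero given all earlier draws. So all these copies, across levels and blocks, are orthogonal in $L^2$.

*Step 2: the error.* Put

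$$\tilde z^t=m_0+\sum_{s<t}p_s(x^{t-s}-m_0).$$

Then $\|\tilde z^t-z^t\|_\infty\le1-b_t/b_H$, which averages to at most $\delta$ by (3).

Expand $\tilde z^t-\bar m^t$ in the orthogonal increments. Fix a level $i$, let $\rho\in[n_i]$ be the position of $t$ in its block, and put $\ell=\ln(n_i/\rho)$. By (5), the coefficients at this level satisfy the following bounds.

- The current block has coefficient $F(\rho)-\Lambda_i$. Its absolute value is at most $\delta+\sum_{s=\rho}^{n_i-1}p_s\le\delta(1+\ell)$.
- The previous block has a non-negative coefficient of at most $\sum_{s=\rho}^{\rho+n_i-1}p_s\le\delta\ln(1+n_i/\rho)\le\delta(1+\ell)$.
- For $l\ge2$, the $l$-th previous block has a non-negative coefficient of at most $\delta/(l-1)$.

The squared coefficients therefore sum to at most $\delta^2[2(1+\ell)^2+\pi^2/6]$. Moreover,

$$\frac1{n_i}\sum_{\rho=1}^{n_i}\Big(1+\ln\frac{n_i}\rho\Big)^2\le\int_0^1(1-\ln u)^2\,du=5 .$$

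So the rounds of one level-$i$ block contribute at most $12n_i\delta^2$ in total. The level-$i$ blocks that meet $[H]$ have total length at most $2H$. Orthogonality and (1) now give

$$\frac1H\sum_t\mathbb E\|\tilde z^t-\bar m^t\|_2^2\le24\delta^2\sum_i\mathbb E\|d_i\|_2^2\le24\delta^2 .$$

The lemma follows from Cauchy–Schwarz and $\sqrt{24}+1<6$. $\square$

### B.2 Completing the proof

Apply Lemma 9 to an optimal plan. By (2),

$$\mathrm{OPT}_H(\mu)=\mathbb E\langle x^T,f_\mu(z^T)\rangle\le\mathbb E\langle m_r,f_\mu(\bar m)\rangle+9L\delta\le W(\mu)+9L\delta .$$

Apply Lemma 10 to any campaign. A random plan cannot beat the best deterministic plan in expectation, so

$$\mathrm{OPT}_H(\mu)\ge\frac1H\sum_t\mathbb E\langle x^t,f_\mu(z^t)\rangle\ge\mathbb E\langle m_r,f_\mu(\bar m)\rangle-6L\delta .$$

Taking the supremum over campaigns proves Theorem 3. $\square$
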